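# Cache Size versus Gradient Calls: A Nearly Tight Trade-off for Stochastic Gradient Sampling on the Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Langevin dynamics stores nothing but its state. Its discrete counterpart also stores a cache of noisy gradients. We determine what this cache is worth on $\{\pm1\}^d$ when each gradient coordinate has noise bounded by $\sigma\ge8$.

Consider any sampler that carries $s$ extra bits between gradient calls and keeps its state within relative entropy $b$ of the target, where $s+b+1$ is at most a small multiple of $d$. We prove that it needs $\Omega\big(\sigma^2d/((s+b+1)\log d)\big)$ calls to change a constant fraction of the coordinates. This holds already for bounded external-field perturbations of any fixed target.

We nearly match the bound for Markov random fields of bounded width and order, with an unknown graph of any degree. For every fixed $\delta>0$ and every $s$ between a logarithmic threshold and $d$, one time unit of discrete Langevin dynamics can be simulated to total variation error $\varepsilon$ with $s$ bits and $O\big((\sigma d/\varepsilon)^\delta\sigma^2d/s\big)$ calls. This requires either independent noise coordinates, or noise covariance at most $\sigma^2I$ together with $s\le\sigma^2$.

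## 1 Introduction

Gradient-based MCMC on a discrete space chooses its moves from the energy differences between a state and its neighbors (Zanella, 2020; Grathwohl et al., 2021; Zhang et al., 2022). The underlying jump process is the discrete Langevin dynamics (DLD) of Sun et al. (2023). When the energy averages over a large dataset, only noisy differences are affordable.

In $\mathbb R^d$, stochastic gradient Langevin dynamics (Welling & Teh, 2011) moves slightly after each noisy gradient, so the state itself accumulates evidence. A bit cannot move slightly. Stochastic Gradient Discrete Langevin Dynamics (SGDLD; Anonymous) therefore accumulates evidence about all neighbors in a cache, which it empties at each jump. Its guarantee is asymptotic unbiasedness as the step size vanishes.

This leaves two questions: is a cache necessary, and how much speed can a cache of a given size provide? Resolving one energy difference takes about $\sigma^2$ samples. A sampler that handles flips one at a time thus spends about $\sigma^2d$ gradient calls on a *sweep*, meaning a change of a constant fraction of the $d$ coordinates. Yet every call carries information about all of them.

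We show that, up to subpolynomial factors,
$$\text{(cache bits)}\times\text{(gradient calls per sweep)}=\sigma^2d .$$
The lower bound concerns samplers whose state remains a nearly correct sample, as a stationary Markov chain's does. The upper bound needs summable interactions and either independent noise coordinates or $s\le\sigma^2$ with a covariance bound. The two match for caches ranging from logarithmic size to a small multiple of $d$.

- Section 3 defines samplers with a bounded cache and gives a speed limit in terms of cache size, minibatch size and bias. It allows arbitrary global and nonreversible moves.
- Section 4 gives a sampler that uses one cache to carry out many interacting jumps together. With a cache of linear size and independent noise, a sweep costs $\sigma^2(\sigma d)^{o(1)}$ calls.
- Appendix A contains the proofs.

## 2 Preliminaries

**Stochastic Gradients.** The target is $\pi(x)\propto e^{f(x)}$ on $\{\pm1\}^d$, where $f(x)=\mathbb E_\xi\psi(x,\xi)$. We identify $f$ with its multilinear extension $\sum_AJ_Ax_A$, where $x_A=\prod_{i\in A}x_i$. Thus $\partial_if(x)$ is half the energy difference between $x_i=1$ and $x_i=-1$.

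A *call* at $x$ draws a fresh $\xi$ and returns $\nabla\psi(x,\xi)$. For some $\sigma\ge1$ and every $x$, we assume that the noise $\zeta=\nabla\psi(x,\xi)-\nabla f(x)$ satisfies
$$|\zeta_i|\le\sigma\ \text{ for all }i,\qquad \operatorname{Cov}(\zeta)\preceq\sigma^2I.\tag{N}$$
The noise is *independent* if its coordinates are independent at every $x$.

**Discrete Langevin Dynamics.** Fix a smooth positive function $g$ on $(0,\infty)$ with $g(a)=ag(1/a)$. The DLD flips bit $i$ at rate $g(e^{-2x_i\partial_if(x)})$ and is reversible for $\pi$. The choice $g(a)=a/(1+a)$ gives Glauber dynamics.

**Interactions.** The *width* of $f$ is $\max_i\sum_{A\ni i}|J_A|$. Our upper bound assumes, for fixed constants $L_j\ge1$, that
$$\sum_{A\ni i}|J_A|\,|A|^j\le L_j\qquad\text{for all }i\text{ and all integers }j\ge1.\tag{W}$$
We write $L=L_1$. Every Markov random field of bounded width and order satisfies (W), whatever its degree. No high-temperature condition is imposed.

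## 3 Sampling with a Bounded Cache

### 3.1 Cached Samplers

A sampler holds a state $X_t\in\{\pm1\}^d$ and a cache $\mathcal C_t$. In step $t$ it chooses any query point, makes one call, and computes $(X_{t+1},\mathcal C_{t+1})$. It may use $t$, $X_t$, $\mathcal C_t$, the answer and fresh randomness. Computation within a step is unrestricted, and the initial pair may depend on the target.

The cache has $s$ *bits* if it takes values in a fixed set of size $2^s$. The *bias* at time $t$ is $\mathrm{KL}(\mathrm{Law}(X_t)\,\|\,\pi)$. A run is a $\kappa$-*sweep* if $\mathbb E\,d_H(X_0,X_T)\ge\kappa d$, where $d_H$ is Hamming distance. Under (W), two independent samples have expected distance $\Omega(d)$, so a sampler must complete a sweep to forget its start.

**Example: Markov Chains.** Any stationary Markov chain of this form is covered. Its bias is that of the state marginal of its stationary law.

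**Example: Weighted Chains.** Suppose the state marginal becomes $\pi$ after reweighting by weights whose ratios are at most $W$. Then the bias is at most $\log W$.

### 3.2 A Speed Limit

**Theorem 3.1.** *Let $f$ be any function on $\{\pm1\}^d$ and let $\sigma\ge8$. There are a distribution on $u\in\{\pm1\}^d$ and, for each $u$, an oracle for $f_u(x)=f(x)+\langle u,x\rangle/4$ with independent noise satisfying (N), such that the following holds.*

*Let $1\le B\le\sigma^2/8$ be an integer. Suppose that, for every $u$, a sampler has at most $s$ cache bits and bias at most $b$ at times $0,B,2B,\dots$ and $T$. Then, on average over $u$,*
$$\mathbb E\,d_H(X_0,X_T)\le C\Big(\lceil T/B\rceil\,(s+b+d\alpha_B)+\sqrt{bd}\Big).\tag{1}$$
*Here $C$ is absolute, $\alpha_B=0$ if $B\le\sigma/8$, and $\alpha_B=2e^{-\sigma^2/(512B)}$ otherwise.*

A correct sample is aligned with the unknown field $u$, and an uninformed flip reduces this alignment. A short run of gradients says little about any one $u_i$, and the cache supplies at most $s$ bits of information. Since the alignment has to be maintained, few flips are possible.

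**Corollary 3.2.** *For every $\kappa>0$ there is $c>0$ such that the following hold on this family.*

1. *Suppose the bounds $s,b$ hold at all times and $s+b+1\le cd$. Completing a $\kappa$-sweep for every $u$ requires*
$$T\ge\frac{c\,\sigma^2d}{(s+b+1)\log(2d)}.$$
2. *An unbiased sampler that keeps no cache between minibatches of size $B\le\sigma^2/8$ needs at least $ce^{\sigma^2/(512B)}$ minibatches to complete a $\kappa$-sweep for every $u$. If $B\le\sigma/8$, it never moves.*

## 4 Block-Cached Discrete Langevin Dynamics

**Theorem 4.1.** *Fix $\delta\in(0,1]$, $g$ and $(L_j)$. There is a constant $C$ with the following property. Assume (N) and (W), let $\tau>0$ and $\varepsilon\in(0,1/2]$, and put $M=\sigma d(1+\tau)/\varepsilon$. For $C\log M\le s\le d$, there is a sampler with an $s$-bit cache that knows only these parameters and makes*
$$T\le CM^\delta(1+\tau)\,\frac ds\times\begin{cases}\sigma^2&\text{for independent noise,}\\ \sigma^2+\sigma\sqrt s&\text{in general}\end{cases}$$
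*calls. From any starting state, $(X_0,\dots,X_T)$ is within total variation $\varepsilon$ of the DLD observed at deterministic times $0=t_0\le\dots\le t_T=\tau$.*

Taking $\tau$ to be the mixing time of the DLD gives a sampler for $\pi$. Taking $\tau=1$ gives the trade-off.

**Corollary 4.2.** *Fix $\delta\in(0,1]$ and $(L_j)$. There are $\kappa,c,C>0$ such that the following holds for $\sigma\ge8$ and $C\log(\sigma d)\le s\le cd$. Let $T^*$ be the fewest calls with which some $s$-bit sampler, started from $X_0\sim\pi$, completes a $\kappa$-sweep with bias at most $1$ throughout, on every instance satisfying (N) and (W) with independent noise. Then*
$$\frac c{\log d}\cdot\frac{\sigma^2d}s\le T^*\le C(\sigma d)^\delta\cdot\frac{\sigma^2d}s.$$
*If $s\le\sigma^2$, the same bounds hold without independence.*

We use the clock description of the DLD. Choose constants $\Lambda$ and $p_0>0$ such that $p(z)=g(e^{-2z})/\Lambda$ lies in $[p_0,1-p_0]$ for $|z|\le L+2$. Each bit has a Poisson clock of rate $\Lambda$ and flips with probability $p(x_i\partial_if(x))$ at each ring. Our sampler simulates all the rings in a short interval together.

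### 4.1 Independent Coins from Noisy Gradients

The first step replaces the unknown noise by noise of a known form, without storing the minibatch.

**Proposition 4.3.** *Let $M$ be sufficiently large and $1/M\le r\le2L$. Suppose a set $S$ of at most $k$ coordinates, a point $y$, and numbers $e_i$ with $|\partial_if(y)-e_i|\le r/2$ for $i\in S$ can be computed from the state and cache. Then independent signs with means $(\partial_if(y)-e_i)/r$, $i\in S$, can be drawn up to total variation $M^{-6}$. This takes $O(k\log M)$ further bits and $r^{-2}\Gamma\log^{O(1)}M$ calls, where $\Gamma=\sigma^2$ for independent noise and $\Gamma=\sigma^2+\sigma\sqrt k$ in general.*

We call one such draw a *coin round*.

### 4.2 Weakly Coupled Cells

Consider $n$ *cells* of $m$ bits each, with energy $\hat F+\beta v$.

- The known part $\hat F$ is a sum of functions of single cells, with $|\partial_i\hat F|\le L+1$.
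- The unknown part $v=\sum_Av_Ax_A$ has degree at most $m$ and width at most $1$.

Each bit has a given initial value and a given number of rings between $1$ and $m$. The rings are executed in uniformly random order.

**Proposition 4.4.** *There are $R,C,\beta_0>0$, depending only on $m,p,L$, such that for $0<\beta<\beta_0$ the final configuration can be sampled up to total variation $Cn\beta^m$. The procedure makes $R$ queries, each returning independent signs with means $\partial_iv(y)$ at a chosen point $y$. Apart from the given data, it stores $O(n)$ bits.*

The number of queries does not depend on $n$. Each cell draws from its uncoupled law plus a random correction. We choose the corrections one order in $\beta$ at a time, so that all joint cumulants match those of the true dynamics.

### 4.3 The Block Update

Condition (W) allows strong interactions. Inside a sparse random block, however, these form small components, which can be learned and used as cells. Algorithm 1 combines the steps. Its parameters $h,q,\eta,\beta,m$ are set in Appendix A.4.

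**Algorithm 1** One Block Update

1. Draw ring counts $N_i\sim\mathrm{Poisson}(h)$ and let $S=\{i:N_i\ge1\}$. Freeze the other bits.
2. Make $q$ coin rounds at uniformly random settings of the bits in $S$. Estimate the coefficients of degree at most $m$ of the restricted energy.
3. Let $\hat F$ consist of the linear terms and the terms with estimates of size at least $2\eta$. Its connected components are the cells.
4. Run the procedure of Proposition 4.4, using coins with means $(\partial_if-\partial_i\hat F)/\beta$.
5. Overwrite $x_S$ with the output and discard the block's data.

## 5 Related Work

The cache studied here was introduced in SGDLD (Anonymous). Zhang & De Sa (2019) give exact minibatch Gibbs updates with a batch size quadratic in a local energy bound. The closest lower bound is that of Zhang et al. (2020), on the batch size of exact, stateless minibatch Metropolis-Hastings. Theorem 3.1 allows memory, bias and arbitrary transitions, and captures the dependence on dimension. In continuous spaces, Chen et al. (2026) obtain high-accuracy sampling from light-tailed stochastic gradients, with no memory restriction.

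Memory bounds for inference go back to Hellman & Cover (1970). Shamir (2014) and Steinhardt & Duchi (2015) prove trade-offs for high-dimensional estimation, and Draper & Saad (2026) relate a sampler's space to its use of random bits. These results restrict total memory. Our sampler always has $d$ state bits, and the task is to show that they cannot serve as a cache while they remain a correct sample. The proof uses the joint law of a state and its noisy copy, as in the proximal sampler of Bach & Saremi (2025). It also uses the exchange of information for work familiar from Maxwell's demon (Sagawa & Ueda, 2010).

With exact energies, Lee (2024) obtains $\tilde O(\sqrt d)$ parallel time for Ising and $p$-spin models at high temperature. Liu & Yin (2022) simulate single-site dynamics in few parallel rounds, but evaluate different sites at different configurations, which one gradient call cannot do. Gissler et al. (2026) analyze discrete Langevin discretizations, and Ren et al. (2025) give second-order solvers for discrete diffusions. OpenAI (2026) proves a subpolynomial query bound for well-conditioned log-concave targets with exact gradients. Like that work, we use approximations of arbitrarily high fixed order, though our construction is different.

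The upper bound borrows random-sign trace estimation (Hutchinson, 1989), color coding (Alon et al., 1995), random neighborhoods (Kalikow, 1990), polymer expansions (Gruber & Kunz, 1971), and Taylor approximation in a zero-free disc (Barvinok, 2016). Proposition 4.3 is related to the friction correction of Chen et al. (2014), the stochastic bouncy particle sampler (Pakman et al., 2017), and the sign-tilted velocity updates of arXiv:2612.49284.

## 6 Discussion

In the settings of Corollary 4.2, the speed of the best stochastic gradient sampler is proportional to its cache size, up to subpolynomial factors. With single-bit neighborhoods, SGDLD stores $d$ running sums and obtains one jump from them. Comparable memory can support nearly $d$ jumps.

The results have several limits.

- The constants in Theorem 4.1 grow very quickly as $\delta$ decreases. It is a complexity result, and we do not claim a practical algorithm.
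- For correlated noise and $s>\sigma^2$, the bounds differ by a further factor $\sqrt s/\sigma$.
- Condition (W) excludes mean-field spin glasses, and we treat only targets whose log-density is an expectation.
- A procedure that uses its state as scratch space may have bias of order $d$ at intermediate times, and (1) then gives no restriction. We do not prove that the dependence on $b$ is sharp.

## References

Alon, Yuster, Zwick. Color-coding. *JACM*, 1995.

Anonymous. Stochastic gradient discrete Langevin dynamics. Manuscript under double-blind review.

Bach, Saremi. Sampling binary data by denoising through score functions. *ICML*, 2025.

Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

Chen, Chewi, Daskalakis, Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

Chen, Fox, Guestrin. Stochastic gradient Hamiltonian Monte Carlo. *ICML*, 2014.

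Draper, Saad. Space-entropy lower bounds for random sampling. arXiv:2607.14503, 2026.

Gissler, Saremi, Bach. Adjusted scores for discrete Langevin algorithms. arXiv:2602.15587, 2026.

Grathwohl, Swersky, Hashemi, Duvenaud, Maddison. Oops I took a gradient. *ICML*, 2021.

Gruber, Kunz. General properties of polymer systems. *Comm. Math. Phys.*, 1971.

Hellman, Cover. Learning with finite memory. *Ann. Math. Statist.*, 1970.

Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.*, 1989.

Kalikow. Random Markov processes and uniform martingales. *Israel J. Math.*, 1990.

Lee. Parallelising Glauber dynamics. arXiv:2307.07131, 2024.

Liu, Yin. Simple parallel algorithms for single-site dynamics. *STOC*, 2022.

OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

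Pakman, Gilboa, Carlson, Paninski. Stochastic bouncy particle sampler. *ICML*, 2017.

Ren et al. Fast solvers for discrete diffusion models. arXiv:2502.00234, 2025.

Sagawa, Ueda. Generalized Jarzynski equality under nonequilibrium feedback control. *Phys. Rev. Lett.*, 2010.

Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

Steinhardt, Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.

*Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body.* arXiv:2612.49284.

Sun, Dai, Dai, Zhou, Schuurmans. Discrete Langevin samplers via Wasserstein gradient flow. *AISTATS*, 2023.

Welling, Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.

Zanella. Informed proposals for local MCMC in discrete spaces. *JASA*, 2020.

Zhang, Cooper, De Sa. Asymptotically optimal exact minibatch Metropolis-Hastings. *NeurIPS*, 2020.

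Zhang, De Sa. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. *NeurIPS*, 2019.

Zhang, Liu, Liu. A Langevin-like sampler for discrete distributions. *ICML*, 2022.

## A Deferred Proofs

Auxiliary notation is local to each subsection.

### A.1 Proof of Theorem 3.1 and Corollary 3.2

We use the entropy inequality $\mathbb E_PY\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Y$.

**The instances.** Let $Q$ be the law under which $X$ has density proportional to $e^f$ and, given $X$, the $u_i$ are independent with $Q(u_i\mid X)\propto e^{u_iX_i/4}$. The normalizer does not depend on $X$, so $Q(x\mid u)\propto e^{f_u(x)}$. Draw $u$ from its marginal under $Q$.

Put $\psi(x,\xi)=f(x)+\frac\sigma2\langle\xi,x\rangle$, where the $\xi_i$ are independent signs with means $u_i/(2\sigma)$. This oracle has mean $f_u$ and satisfies (N). Let $P$ be the joint law of $u$ and the sampler's run.

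**One window.** Consider a window of at most $B$ steps that starts at a multiple of $B$. Let $(X,\mathcal C)$ be its initial pair, $\xi^1,\xi^2,\dots$ its samples, and $X'$ its final state. The bias assumption gives $\mathrm{KL}(P_{u,X}\|Q)\le b$. By the chain rule,
$$\mathbb E\,\mathrm{KL}(P_{u\mid X,\mathcal C}\|Q_{u\mid X})=I(u;\mathcal C\mid X)+\mathbb E\,\mathrm{KL}(P_{u\mid X}\|Q_{u\mid X})\le s+b.$$
Define $\tilde Q$ by drawing $(X,\mathcal C)$ from its true marginal, drawing $u$ from $Q(\cdot\mid X)$, and running the window. On these variables, $\mathrm{KL}(P\|\tilde Q)\le s+b$.

During the window, the sampler depends on $u$ only through its initial pair and the samples. Hence, under $\tilde Q$ and given $X,\mathcal C,X'$ and the samples, the signs $w_i=u_iX_i$ are independent. Their laws are proportional to $e^{H_iw_i}$, where
$$H_i=\tfrac14+\gamma X_i\sum_t\xi_i^t,\qquad\gamma=\operatorname{artanh}\frac1{2\sigma}\le\frac1\sigma.$$
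Let $G=\{i:H_i\ge1/8\}$, $D=\{i:X_i\ne X_i'\}$ and $c_0=\log\cosh(1/8)$. For $i\in G$, the conditional mean of $e^{-w_i/8}$ is $\cosh(H_i-1/8)/\cosh H_i\le e^{-c_0}$. The conditioning determines $D$ and $G$, so
$$\mathbb E_{\tilde Q}\exp\sum_{i\in D\cap G}(c_0-w_i/8)\le1.$$
By the entropy inequality, this sum has $P$-mean at most $s+b$.

If $i\notin G$, then $|\sum_t\xi_i^t|>\sigma/8$, which is impossible when $B\le\sigma/8$. In general, given $u$, the sum has mean of size at most $B/(2\sigma)\le\sigma/16$. Hoeffding's inequality then gives $P(i\notin G)\le\alpha_B$. Since $c_0+1/8\le1$ and $2\sum_{i\in D}w_i=\langle u,X-X'\rangle$,
$$c_0\,\mathbb E|D|\le s+b+d\alpha_B+\tfrac1{16}\mathbb E\langle u,X-X'\rangle.\tag{2}$$

**Summing.** Add (2) over the $\lceil T/B\rceil$ windows. The last terms telescope. Under $Q$, the signs $u_iX_i$ are i.i.d. with mean $\tanh(1/4)$. The entropy inequality and Hoeffding's lemma therefore give
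$$|\mathbb E\langle u,X_t\rangle-d\tanh(1/4)|\le\sqrt{2bd}\qquad(t=0,T).$$
The triangle inequality for $d_H$ now proves (1).

For the first part of the corollary, take $B=\max\{1,\lfloor\sigma^2/(512\log(2d))\rfloor\}$, so that $d\alpha_B\le1$. For the second, take $s=b=0$ and note that the law of $u$ has full support. ∎

### A.2 Proof of Proposition 4.3

Write $\mathrm{clip}$ for truncation to $[-1,1]$. An error is *negligible* if it can be made smaller than any fixed power of $1/M$ by enlarging constants.

Let $K=C\sqrt{\log M}$ and rescale each answer to $K(\nabla_S\psi-e)/r$. These samples have a mean $\theta$ with $|\theta_i|\le K/2$, and satisfy (N) with $\varsigma=K\sigma/r\ge1$ in place of $\sigma$.

It suffices to produce, up to negligible total variation and $L^2$ errors, a vector $Y$ with mean $\theta$ and independent $1$-sub-Gaussian coordinates. We then draw conditionally independent signs with means $\mathrm{clip}(Y_i/K)$. For the ideal $Y$, these are independent, and clipping changes their means negligibly.

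For independent noise, average $\lceil\varsigma^2\rceil$ samples. We now treat general noise.

**Centering.** Let $\ell=C\log M$ and $N=\lceil C'\ell(\varsigma^2+\varsigma\sqrt k)\rceil$. Store the average $\bar\theta$ of $N$ samples. Except with negligible probability, every coordinate of $\vartheta=\theta-\bar\theta$ has size at most $\varsigma\sqrt{\ell/N}$. Condition on such a $\bar\theta$.

For a fresh sample, let $a=(\text{sample}-\bar\theta)/N$. Then $\mathbb Ea=\vartheta/N$, $|a|^2\le4\varsigma^2k/N^2$, and $\mathbb Eaa^\top\preceq N^{-2}(\varsigma^2+\varsigma^2k\ell/N)I$. For large $C'$ this gives
$$\ell|a|^2\le1,\qquad\ell\,\mathbb Eaa^\top\preceq\frac I{100N}.\tag{3}$$

**An almost invariant step.** Maintain vectors $z,w\in\mathbb R^S$. A step has two parts.

1. Draw a fresh $a$, and draw $\omega$ with density $1+\mathrm{clip}(\omega/\ell)$ relative to $\mathcal N(0,\ell)$. Set $w\leftarrow(I-\ell aa^\top)^{1/2}w+\omega a$.
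2. Draw an exponential angle $t$ with mean $1/N$. Set $(z,w)\leftarrow(z\cos t+w\sin t,\ w\cos t-z\sin t)$.

Suppose $(z,w)$ has the density $\varphi$ of $\mathcal N(\vartheta,I)\otimes\mathcal N(0,I)$. If $\omega$ were $\mathcal N(0,\ell)$, the new $w$ would be standard Gaussian with $\mathbb E[\omega\mid w,a]=\ell\langle a,w\rangle$. Reweighting by $1+\omega/\ell$ and averaging over $a$ therefore gives $\varphi\cdot(1+\langle\vartheta,w\rangle/N)$. Clipping changes this by at most $2e^{-\ell/2}$ in $L^1$.

Let $U_t$ be the pushforward by rotation through angle $t$. Direct differentiation gives $\frac d{dt}U_t\varphi=-U_t(\varphi\langle\vartheta,w\rangle)$. Hence
$$\int_0^\infty Ne^{-Nt}\,U_t\big[\varphi\,(1+\langle\vartheta,w\rangle/N)\big]dt=-\int_0^\infty\frac d{dt}\big(e^{-Nt}U_t\varphi\big)dt=\varphi.$$
So a step preserves $\varphi$ up to an $L^1$ error of $2e^{-\ell/2}$.

**Contraction.** An *epoch* resamples $w\sim\mathcal N(0,I)$ and makes $\lceil\pi N/2\rceil\le2N$ steps. Run two copies with the same randomness. Their difference starts the epoch as $\Delta_0=(\Delta z,0)$.

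Condition on the angles and undo the rotations. The difference then follows $\Delta_{j+1}=\Delta_j-A_j\Delta_j$ for independent symmetric matrices $A_j$. By (3), these satisfy $0\preceq A_j\preceq I$ and $\mathbb EA_j^2\preceq\mathbb EA_j\preceq I/(100N)$. In particular, $|\Delta_j|\le|\Delta_0|$.

The conditional means of the increments add up to at most $|\Delta_0|/50$ in norm. Their martingale part has $L^2$ norm at most $|\Delta_0|/\sqrt{50}$. The total angle is within $3/\sqrt N$ of $\pi/2$ in $L^2$, and a rotation by $\pi/2$ sends the $z$-component of $\Delta_0$ to zero. An epoch therefore at least halves $\|\Delta z\|_{L^2}$.

Run $C\log M$ epochs from $z=0$. The result is negligibly far in $L^2$ from a copy started at $\mathcal N(\vartheta,I)$, and that copy keeps its law up to negligible total variation. Output $Y=z+\bar\theta$.

**Resources.** There are $O(N\log M)$ calls and $O(k)$ stored numbers. Except with negligible probability, these numbers stay below a fixed power of $M$. Each step is $1$-Lipschitz in the stored vectors, so rounding errors only add. Thus $O(\log M)$ bits per number suffice, here and in the running averages. ∎

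### A.3 Proof of Proposition 4.4

Replace each flip probability $p(y_i\partial_i\hat F+\beta y_i\partial_iv)$ by its Taylor polynomial of degree $m-1$ in $\beta$. For small $\beta$ these are still probabilities. Coupling the rings one at a time shows that the final law changes by $O(n\beta^m)$. Call the modified law $\rho_\beta$. It is polynomial in $\beta$.

The *label* of a cell consists of its initial bits, its ring counts and its part of $\hat F$. Generate the order of the rings from independent uniform times. Then $\rho_0=\mu=\bigotimes_c\mu_c$, where $\mu_c$ depends only on the label of $c$. Every bit rings, so $\mu_c\ge\mu_*:=p_0^{m^2}$ pointwise.

**Protocols.** In a *protocol*, each cell independently draws a seed from a finite set, with a law depending only on its label. There are finitely many query rounds. In each, a cell chooses its $m$ query bits from its seed and past answers, and receives its $m$ signs. Its output is a function of its seed and answers. The rules are the same for all cells and do not depend on $n$, $v$ or $\beta$. Outputs are therefore bounded, and a cell stores $O(1)$ bits.

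**Schemes.** A *scheme* is a protocol whose outputs are functions $Z_c,G_c^1,\dots,G_c^{m-1}$ on $\{\pm1\}^m$, each summing to zero. We require that $Z_c$ depend only on the seed, have mean zero, and satisfy $|Z_c|<\mu_*/2$. Given the outputs, the cells draw their final states independently from
$$P_c=\mu_c+Z_c+\sum_j\beta^jG_c^j.$$
For small real $\beta$ these are probability vectors. The resulting law is $\nu_\beta(x)=\mathbb E\prod_cP_c(x_c)$.

**Diagrams.** Index bits by pairs (cell, position). Let $E$ be a finite list of nonempty subsets of $[N]\times[m]$, each of size at most $m$, whose projections form a connected hypergraph on $[N]$. Let $w_1,\dots,w_N$ be bounded functions of a cell's label. A *diagram* is a function of $r\le N$ distinct cells of the form
$$D(c_1,\dots,c_r)=\sum_\phi\prod_{a=1}^Nw_a(\phi(a))\prod_{e\in E}v_{\phi(e)}.$$
The sum is over injections $\phi:[N]\to[n]$ with $\phi(l)=c_l$ for $l\le r$, and $\phi$ acts on the first coordinates of the elements of $e$.

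**Lemma A.1.** *Let $D$ be a diagram, and let each cell hold signs $z_c^2,\dots,z_c^r$. Some protocol outputs, at each cell $c$, a number whose mean given these signs is $\sum D(c,c_2,\dots,c_r)\prod_{l\ge2}z^l_{c_l}$. The sum is over distinct cells $c_2,\dots,c_r$ other than $c$.*

*Proof.* First suppose the cells hold the entries of vectors $y^1,\dots,y^t$, where $t<m$, and that these entries lie in a fixed finite subset of $[-1,1]$. Consider the contraction
$$\sum_{i_1,\dots,i_t}v_{\{i,i_1,\dots,i_t\}}\,y^1_{i_1}\cdots y^t_{i_t},\tag{4}$$
summed over distinct bits other than $i$. It is the coefficient of $\lambda_1\cdots\lambda_t$ in the polynomial $\partial_iv(\sum_l\lambda_ly^l)$. By interpolation, it is a fixed linear combination of the values at $\lambda\in\{0,1/m^2,\dots,(m-1)/m^2\}^t$.

Each evaluation point lies in the solid cube. Rounding its coordinates independently to signs and querying gives an unbiased estimate, by multilinearity. Thus a protocol estimates (4) without bias at all bits at once. Larger bounded inputs can be rescaled.

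Next, order $E$ so that each edge has an element $(a,j)$ whose vertex $a$ is $1$ or occurs in an earlier edge. Build a tree of copies of vertices, starting from a copy of vertex $1$. Attach each edge to the first copy of its chosen vertex $a$, and create a new child copy for each of its other elements.

Give each copy a weight at each cell. Consider the sum, over all maps from copies to cells with the root sent to $c$, of the product of the weights and the edge coefficients. An edge mapped to repeated bits contributes zero. This sum is computed from the leaves upward: the value at a copy is its weight times one contraction (4) for each attached edge. The arguments of the contraction are the children's values, each placed on the appropriate position in the cells. Using fresh randomness for different subtrees gives an unbiased estimate, conditional on the weights.

Finally, form the weights from the following independent factors.

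- For each later copy of a vertex, every cell draws a fair sign and includes it in the weights of both that copy and the first copy. Averaging removes the maps that send the two copies to different cells.
- Every cell draws a uniform color in $[N]$. The first copy of $a$ gets the factor $N\mathbf 1\{\text{color}=a\}$. The product of these factors has mean $1$ for injective maps and is $0$ otherwise.
- The first copy of $a$ also gets a two-valued random factor with mean $w_a$, and the factor $z^a$ if $2\le a\le r$.

The mean of the tree sum is then the required expression. ∎

For distinct cells $c_l$ and states $x_l\in\{\pm1\}^m$, let $\kappa(c_1,x_1;\dots;c_r,x_r)$ be the joint cumulant of the indicators that cell $c_l$ ends in state $x_l$. Under $\nu_\beta$, this equals the joint cumulant of the variables $P_{c_l}(x_l)$, because their moments over distinct cells agree.

**Lemma A.2.** *Fix $j$. Under $\rho_\beta$, and under any fixed scheme, the coefficient of $\beta^j$ in $\kappa$ is, for fixed $x_1,\dots,x_r$, a finite sum of diagrams. It vanishes when $r$ exceeds a constant. The list of diagrams and the constant do not depend on $n$ or $v$.*

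*Proof.* We first show that the coefficient is a polynomial in $(v_A)$ whose degree is bounded independently of $n$ and $r$. For $\rho_\beta$, which depends only on $\beta v$, it is homogeneous of degree $j$.

For a scheme, it is a sum of cumulants in which at most $j$ entries involve answers. Given the past, the answer at bit $i$ equals $\pm1$ with probability $(1\pm\partial_iv(y))/2$. Take a function of all the seeds and of the answers of $t$ cells, and average over the last round. The result is a sum of monomials in $(v_A)$ of degree at most $mt$. Each is multiplied by a function of the seeds and of the earlier answers of at most $(1+m^2)t$ cells. Induction over the rounds bounds the degrees of the relevant moments, and hence of the cumulants.

To find the coefficient of a monomial, set all other $v_A$ to zero. Groups of cells that no remaining term links are then independent, and each has the law it would have alone. So the coefficient vanishes unless the monomial connects $c_1,\dots,c_r$ and all other cells it touches. The number $N$ of these cells is therefore bounded, and the coefficient can be computed in the system consisting of them alone.

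In that system, the coefficient is a finite sum of products of bounded functions of single labels. For a scheme, this follows by summing over the seeds. For $\rho_\beta$, split according to the initial bits and ring counts, and sum over the orders and flip decisions. The Taylor coefficients at each ring then depend only on the label of its own cell.

Both models are symmetric under renaming cells. Summing over the $N$-cell monomials and the injections $\phi$ counts each monomial $(N-r)!$ times, which gives the diagram form. ∎

**Lemma A.3.** *There is a scheme such that, for all $n$, labels, $v$ and $x$, the polynomial $\nu_\beta(x)-\rho_\beta(x)$ is divisible by $\beta^m$.*

*Proof.* Probabilities are polynomials in the cumulants, so it suffices to match cumulants. The scheme with zero outputs matches order $0$. Suppose a scheme matches all orders below $j$.

Let $\Delta_r$ be the coefficient of $\beta^j$ in the $r$-cell cumulant of $\rho_\beta$ minus that of $\nu_\beta$. It is symmetric in the pairs $(c_l,x_l)$ and sums to zero over each $x_l$. By Lemma A.2, it is a finite sum of diagrams, and only finitely many $r$ occur.

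For each such $r$, run an independent protocol as follows. Each cell draws independent fair signs $z_c^l(x)$ for $2\le l\le r$ and $x\in\{\pm1\}^m$. Lemma A.1 gives outputs $G_c(x)$ with
$$\mathbb E[G_c(x)\mid z]=\sum\Delta_r(c,x;c_2,x_2;\dots;c_r,x_r)\prod_{l=2}^rz^l_{c_l}(x_l),$$
where the sum is over distinct other cells and their states. Let $\Pi$ subtract from a function its average over $x$. Add to $P_c$ the term
$$\gamma\sum_{l=2}^r\Pi z_c^l+\frac{\beta^j}{r!\,\gamma^{r-1}}\,\Pi G_c,\tag{5}$$
where $\gamma>0$ is small enough to keep $|Z_c|<\mu_*/2$.

Cumulants add over independent summands, so it remains to compute those of (5). Its first part is centered and independent across cells. There is therefore no contribution below order $j$.

At order $j$, exactly one entry of the cumulant is a $G$ term. The other entries are independent and centered, so the cumulant equals the mean of the product. By orthogonality of products of signs, this mean vanishes unless exactly $r$ cells are involved. In that case there are $r$ places for $G$ and $(r-1)!$ assignments of the indices $l$. Each contributes $\Delta_r/r!$, because $\Delta_r$ is symmetric and is fixed by $\Pi$ in each argument. Thus order $j$ now matches, and we continue up to $j=m-1$. ∎

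It remains to bound the higher orders uniformly in $n$. A *pick* at bit $i$ selects a set $A\ni i$ with probability $|v_A|$, and otherwise selects nothing. Its *value* at $y$ is $\operatorname{sign}(v_A)\,y_{A\setminus i}$, or $0$ if nothing is selected. The mean value is $\partial_iv(y)$.

**Lemma A.4.** *Let the cells carry independent data, including at most $R$ mutually independent picks per bit. Let $\Gamma_c$ be the set of cells reachable from $c$ by following at most $R$ picks. Let $\varphi_c$ be complex random variables such that $\varphi_c\mathbf 1\{\Gamma_c=\Gamma\}$ depends only on the data in $\Gamma$. There is $\epsilon=\epsilon(m,R)>0$ such that, if all $|\varphi_c|\le\epsilon$, then $\mathbb E\prod_c(1+\varphi_c)$ is a product of $n$ factors, each within $1/2$ of $1$. If the $\varphi_c$ are polynomials in a parameter, the factors are analytic in it.*

*Proof.* Expand the product over subsets of cells, and split each subset into components according to the overlaps of the sets $\Gamma_c$. Define
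$$w(V)=\mathbb E\sum_U\prod_{c\in U}\varphi_c,$$
where $U$ ranges over nonempty sets for which $(\Gamma_c)_{c\in U}$ has a connected overlap graph and union $V$. The sum depends only on the data in $V$.

Let $\Xi(W)$ be the sum of $\prod_lw(V_l)$ over all families of disjoint nonempty sets $V_l\subseteq W$, including the empty family. By independence, the expectation in the lemma is $\Xi([n])$. For $c\in W$,
$$\Xi(W)=\Xi(W\setminus c)+\sum_{c\in V\subseteq W}w(V)\,\Xi(W\setminus V).$$
Suppose that
$$\sum_{V\ni c}2^{|V|}|w(V)|\le1\quad\text{for all }c.\tag{6}$$
Then $|\Xi(W)/\Xi(W\setminus c)-1|\le1/2$ by induction on $|W|$, since the induction hypothesis gives $|\Xi(W\setminus V)/\Xi(W\setminus c)|\le2^{|V|-1}$. These ratios are the required factors.

To prove (6), note that $|\Gamma_c|\le K:=(1+Rm^2)^R$. Each $U$ above is thus a subset of $V$ of size at least $|V|/K$. If such a $U$ exists, then $V$ can be grown from any $c\in V$ by adding at most $|V|-1$ realized picks, each meeting the cells already reached. With $\lambda=4\epsilon^{1/K}\le1$, the left side of (6) is therefore at most
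$$\sum_{t\ge0}\lambda^{t+1}\,\mathbb E\,\#\{\text{connected families of $t$ realized picks attached to }c\}.$$
The possible pick outcomes that meet a given cell have total probability at most $Rm^2$, and each meets at most $m$ cells. Every family can be arranged as one of at most $4^t$ rooted plane trees, with each pick meeting its parent. The expectation is thus at most $(4Rm^3)^t$. This gives (6) for small $\epsilon$. ∎

**Conclusion.** Fix $x$ and let $\beta$ be complex with $|\beta|\le1$. We write both $\nu_\beta(x)/\mu(x)$ and $\rho_\beta(x)/\mu(x)$ in the form of Lemma A.4, with $|\varphi_c|\le C|\beta|$.

For the scheme of Lemma A.3, realize each answer as the value of a fresh pick, replacing $0$ by a fair sign. A cell's output then depends only on the data in $\Gamma_c$. Write
$$\frac{P_c(x_c)}{\mu_c(x_c)}=\Big(1+\frac{Z_c(x_c)}{\mu_c(x_c)}\Big)(1+\varphi_c).$$
The first factor is at least $1/2$, has mean one, and depends only on the seed. Absorb it into the law of the seed. The cells remain independent and the picks are unchanged.

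For $\rho_\beta$, give each cell its ring times and flip decisions under the uncoupled dynamics, conditioned to end at $x_c$. The ratio $\rho_\beta(x)/\mu(x)$ is the mean of a product over rings of likelihood ratios
$$1+\sum_{j=1}^{m-1}b_j\,(\beta\,\partial_iv(y))^j.$$
Here $y$ is the configuration just before the ring, and the bounded coefficients $b_j$ depend only on the ring's cell. Give each ring $m-1$ fresh picks, and replace $(\partial_iv(y))^j$ by the product of the first $j$ values. The mean is unchanged. Let $1+\varphi_c$ be the product over the rings in cell $c$.

By Lemma A.4, on a disc $|\beta|<\beta_0$ independent of $n$, both ratios have analytic logarithms that vanish at $0$ and have modulus at most $n$. By Lemma A.3, their difference vanishes to order $m$. The Schwarz lemma gives
$$\Big|\log\frac{\nu_\beta(x)}{\rho_\beta(x)}\Big|\le2n(|\beta|/\beta_0)^m\quad\text{for all }x.$$
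For small real $\beta$, this also bounds the total variation distance. ∎

### A.4 Proof of Theorem 4.1 and Corollary 4.2

By decreasing $\varepsilon$ and enlarging $C$, we may assume that $M$ exceeds a large constant. Set
$$\eta=M^{-\delta/11},\qquad m=\lceil66/\delta\rceil,\qquad q=\lceil C_1\eta^{-2}\log M\rceil,\qquad\beta=C_1\eta\log M,$$
for a large constant $C_1$.

- If $s\ge\eta^{-5}$, let $k=\lfloor\eta^3s\rfloor$ and $h=k/(2d)$.
- Otherwise, let $k=m$ and $h=\eta^3/d$.

In both cases $k\le s$, $h\le\eta^3$ and $1/h\le4\eta^{-8}d/s$. One block simulates time $h/\Lambda$. We use $\lceil\Lambda\tau/h\rceil\le M^2$ blocks, decreasing $h$ so that they end exactly at $\tau$. Since $\varepsilon\ge1/M$, it suffices to show that each block has error $O(M^{-4})$ from every state.

**The random block.** For $i\ne j$, let $R_{ij}=\sum_{A\ni i,j}|J_A|$, so that $\sum_jR_{ij}\le L$. Call a pair *heavy* if $R_{ij}\ge\eta$. The heavy graph has degree at most $L/\eta$. Bits belong to $S$ independently, each with probability at most $h$. With probability $1-O(M^{-4})$, all of the following hold.

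(a) $|S|\le k$ and all $N_i\le m$. This follows from binomial and Poisson tail bounds.

(b) Every component of the heavy graph on $S$ has at most $m$ bits. Indeed, there are at most $d(eL/\eta)^m$ connected sets of size $m+1$, and each lies in $S$ with probability at most $h^{m+1}$.

(c) For every $i$, the sum $Y_i=\sum_{j\in S:\,R_{ij}<\eta}R_{ij}$ is at most $6\eta\log M$. This follows from $\mathbb Ee^{Y_i/\eta}\le e^{2hL/\eta}\le e$ and Markov's inequality.

(d) $\sum_{A:\,|A\cap S|>m}|J_A||A|\le M^{-6}$. The mean of this sum is at most $dL_{m+1}h^{m+1}\le M^{-10}$.

Condition on ring counts satisfying (a)–(d). Let $F$ be the restriction of $f$ to $S$, with the other bits frozen and the terms of degree above $m$ deleted. By (d), we may analyze the dynamics and all coin rounds as if the energy were $F$, at a total cost of $O(M^{-4})$.

**Learning the cells.** Apply Proposition 4.3 with $e=0$ and $r=2L$. Let $w$ be the vector of signs returned at a uniform point $y$. For $i=\min A$, the variable $2Lw_iy_{A\setminus i}$ has mean $F_A$. By Hoeffding's inequality, $q$ rounds estimate every $F_A$ with $1\le|A|\le m$ to within $\eta$, except with probability $M^{-4}$.

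A retained nonlinear term has $|F_A|\ge\eta$, so every pair in $A$ is heavy. By (b), the cells have at most $m$ bits.

Every nonconstant coefficient of $F-\hat F$ has size at most $3\eta$. At most $2^m$ sets $A\ni i$ lie inside the heavy component of $i$. Any other such set is not retained and contains some $j\in S$ with $R_{ij}<\eta$. By (c), the width of $F-\hat F$ is at most
$$3\cdot2^m\eta+6\eta\log M\le\beta/4.$$

**Simulating the rings.** Put $v=(F-\hat F)/\beta$. Pad each cell to $m$ bits with noninteracting dummy bits that ring once. Proposition 4.3, with $e=\nabla\hat F(y)$ and $r=\beta$, supplies the queries needed by Proposition 4.4. The resulting error is at most $Cd\beta^m+O(M^{-4})=O(M^{-4})$.

The sampler abandons a block if a size bound fails or a register overflows. It pads every block to the same number of calls and changes its state only at the end of the block. This gives the stated guarantee on $(X_0,\dots,X_T)$.

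**Cache.** The counters, the set $S$, the ring counts, the protocol and the coin registers take $O(k\log M)$ bits. If $s\ge\eta^{-5}$, we also store the learning queries and answers, which take $2kq=O(\eta s\log M)$ bits. Otherwise $k=m$, and we store at most $2^m$ integer running sums, which take $O(\log M)$ bits. The polynomial $\hat F$ and the labels are recomputed from this record within each step. In both cases the total is at most $s$.

**Calls.** Each block uses $\eta^{-2}\Gamma\log^{O(1)}M$ calls. The total is at most $(1+\tau)\eta^{-10}(d/s)\Gamma\log^{O(1)}M$. Since $k\le s$ and $\eta^{-11}=M^\delta$, this proves Theorem 4.1. ∎

**Proof of Corollary 4.2.** Use Theorem 4.1 with $g(a)=a/(1+a)$, $\tau=1$, $\varepsilon=c/d$ and exponent $\delta/2$, starting from $X_0\sim\pi$. The law of each $X_t$ is within total variation $\varepsilon$ of $\pi$. Since $\min\pi\ge2^{-d}e^{-2Ld}$, the bias is at most $\varepsilon(1+\log(1/\min\pi))\le1$ for small $c$.

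In one time unit of the DLD, each bit rings exactly once and flips with probability at least $p_0\Lambda e^{-\Lambda}$. The run is therefore a $\kappa$-sweep for $\kappa=p_0\Lambda e^{-\Lambda}/2$. This proves the upper bound. It also covers general noise when $s\le\sigma^2$, because then $\sigma\sqrt s\le\sigma^2$.

The lower bound is Corollary 3.2 with $f=0$ and $b=1$, since every $f_u=\langle u,\cdot\rangle/4$ satisfies (W). ∎
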